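# High-Precision Random Walk Kernels of Labeled Unweighted Graphs in Almost Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random walk graph kernel compares two labeled graphs by counting their common walks. For graphs with $n$ nodes and $m$ edges, known high-precision methods have worst-case cost about $\min(nm,n^\omega)$ or more, where $\omega$ is the matrix multiplication exponent. Faster methods truncate the spectrum or sample walks, and lose precision.

We give LARK, a randomized algorithm that computes the unnormalized kernel of any two undirected, unweighted graphs to any fixed inverse-polynomial error in $n^{2+o(1)}$ time. It requires $n^{o(1)}$ labels, and that the kernel of each graph with itself converges with margin at least $n^{-o(1)}$. It needs neither a low rank assumption nor fast matrix multiplication, and the exponent 2 is optimal. For undirected graphs with $n^{o(1)}$ node labels and power-law spectra, the time falls to $m^{1+o(1)}$, even at an inverse-polynomial margin.

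We also show that extending the quadratic bound to polynomially many labels, or to the normalized kernel of all graphs, would detect triangles in almost quadratic time.

## 1 Introduction

Two labeled graphs can be compared by walking in both and asking how often the two walks read the same labels. The resulting random walk graph kernel [7, 13, 18] is a standard similarity measure for molecules, proteins and networks. Its drawback is cost. It is defined by a linear system on pairs of nodes, and each step of an iterative solver multiplies $n\times n$ matrices.

Kang, Tong and Sun [12] avoid these products by keeping only the top $r$ singular triples of each graph. Their algorithm ARK takes $O(n^2)$ time on labeled graphs when $r$ and the number of labels are constant. However, it loses whatever the rest of the spectrum contributes, and its error bound covers only unlabeled graphs. Can the labeled kernel itself be computed in quadratic time? Can it be computed in linear time when the graphs are only roughly of low rank?

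We answer both questions positively, up to factors $n^{o(1)}$ and under the conditions listed below. Let $A$ be an adjacency matrix and $c$ the decay factor. The algorithm rests on three observations.

First, *low rank is needed only at crude accuracy*. Split $\sqrt c\,A$ into a low rank part and a residual of norm about $\eta$. Keep the residual, and discard only the terms that use it $j$ times in a row. The error then scales as $\eta^j$, while the rank grows by a factor of about $d^j$ for $d$ labels.

Second, *denser graphs have smaller crude rank*. For an unweighted graph, $\sqrt c\,A$ has at most $cm/\eta^2$ singular values above $\eta$, and convergence forces $cm^2\le d^2n^2$.

Third, *the compressed graph never has to be written down*. It can be applied to a vector in about $m$ operations. One solver step therefore costs about (rank) $\times$ (edges), which is about $cm^2$.

Our results are the following. Here $\epsilon$ is the additive error, $\delta$ is the convergence margin (Definition 2), and $b=\log(nd/(\epsilon\delta))$.

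1. **Algorithm.** LARK (Low rank And Residual Kernel) computes the unnormalized kernel of unweighted graphs in time
$$\delta^{-1}(m+cm^2)\,2^{O(\sqrt{b\log d})}\ \le\ \delta^{-1}n^2\,2^{O(\sqrt{b\log d})}$$
(Theorem 4.3). This is $n^{2+o(1)}$ when $\epsilon\ge n^{-O(1)}$ and $d,1/\delta\le n^{o(1)}$.
2. **Low rank graphs.** For undirected node-labeled graphs with power-law spectra, the time is $m\,2^{O(\sqrt{b\log d})}$. With constantly many labels and $b=O(\log n)$, time $m^{1+o(1)}$ needs only that the spectrum falls by an unbounded factor within its first $n^{o(1)}$ values (Theorem 4.4).
3. **Limits.** The exponent 2 is optimal. The exponent $\sqrt{b\log d}$ is optimal up to a constant unless triangles can be detected in almost quadratic time (Section 5).

The results are asymptotic, and we report no experiments. Section 2 fixes definitions. Section 3 compresses a single graph, and Section 4 computes the kernel of a pair. Section 5 proves the limits, Section 6 discusses earlier work, and Section 7 lists open questions.

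## 2 Preliminaries; Random Walk Graph Kernel

Table 1 collects the notation. Norms are Euclidean or spectral unless marked, and $\log$ is to base 2. Time counts arithmetic operations. We assume there are no isolated nodes, since they affect only walks of length zero. Hence $n\le 2m$.

| Symbol | Definition |
|---|---|
| $n$ | larger number of nodes of the two graphs |
| $m$ | larger number of nonzeros of the two weight matrices |
| $d_n,\ d_e$ | numbers of node labels and edge labels |
| $d$ | $\max(2,d_nd_e)$ |
| $c,\ \delta$ | decay factor and margin |
| $\epsilon,\ b$ | error in $(0,1)$, and $\log(nd/(\epsilon\delta))$ |
| $\rho(\cdot),\ \sigma_i(\cdot)$ | spectral radius and $i$th largest singular value |

Table 1: Notation.

### 2.1 Definition

A graph $G_i$ has a nonnegative weight matrix $A_i$, and starting and stopping probability vectors $p_i$ and $q_i$. Let $L_{i,\alpha}$ be the diagonal indicator matrix of the nodes with label $\alpha$. Let $A_{i,\beta}$ be the part of $A_i$ on the edges with label $\beta$. Put
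$$\tilde L=\sum_\alpha L_{1,\alpha}\otimes L_{2,\alpha},\qquad W(G_1,G_2)=\tilde L\sum_\beta A_{1,\beta}^T\otimes A_{2,\beta}^T .$$

**Definition 1 (Random walk graph kernel [12, 18]).** With $W=W(G_1,G_2)$,
$$k(G_1,G_2)=\sum_{t\ge0}c^t\,(q_1\otimes q_2)^TW^t\tilde L\,(p_1\otimes p_2).$$

For the *unnormalized* kernel of unweighted graphs, $A_i$ is the 0/1 adjacency matrix. The *normalized* kernel uses $D_i^{-1}A_i$, where $D_i$ holds the degrees. We consider it only for undirected unweighted graphs. There it equals the kernel with the symmetric weight matrix $D_i^{-1/2}A_iD_i^{-1/2}$ and the vectors $D_i^{-1/2}p_i$ and $D_i^{1/2}q_i$. We always use this symmetric form. Rescaling the new vectors to norm at most 1 changes $\epsilon$ by at most a factor $n$.

**Definition 2 (Margin).** A graph $G$ with weight matrix $A$ has margin $\delta\in(0,1/2]$ if one of the following holds.

- (U) $G$ is undirected and $c\,\rho(W(G,G))\le1-\delta$.
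- (D) $c\|A\|^2\le1-\delta$. Here $G$ may be directed.

Condition (U) says that the series for $k(G,G)$ converges geometrically at rate $1-\delta$. The common choice $c\le(1-\delta)/(\text{maximum degree})^2$ satisfies it.

For uniform $p_i$ and $q_i$, the unnormalized kernel is zero if the graphs share no node label, and at least $n^{-4}$ otherwise. In that case inverse-polynomial additive error gives inverse-polynomial relative error.

### 2.2 Computing the Kernel

**Iterative methods.** Fixed point iteration and conjugate gradients [18] store an $n\times n$ iterate. One step costs $O(nm+dn^2)$ with sparse products, or $O(dn^\omega)$ with dense ones. A recent preprint gives $\omega\le9/4$ [16].

**M-matrix solvers.** The method of [1] is nearly linear in the size of the product graph, which can be of order $m^2$. It depends only polylogarithmically on the margin.

**Truncation and sampling.** ARK [12] has no error guarantee for labeled graphs. The estimators of [3, 9] are unbiased, but their error falls only as the inverse square root of the number of samples.

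### 2.3 Graphs as Weighted Automata

An *automaton* over $d$ letters consists of square matrices $T_1,\dots,T_d$ and vectors $p,q$. For a word $w=a_t\cdots a_1$, put
$$T_w=T_{a_t}\cdots T_{a_1},\qquad f(w)=q^TT_wp.$$
Let $T$ be the matrix obtained by stacking $T_1,\dots,T_d$ vertically, so that $\|Tx\|^2=\sum_a\|T_ax\|^2$. For scalars or vectors $x(w)$ indexed by words, write
$$\|x\|_t=\Big(\sum_{|w|=t}\|x(w)\|^2\Big)^{1/2}.$$

A graph gives an automaton with letters $a=(\alpha,\beta)$ and $T_a=\sqrt c\,L_\alpha A_\beta^T$. Since $cW=\sum_aT_{1,a}\otimes T_{2,a}$,
$$k(G_1,G_2)=\sum_\alpha\sum_w f_{1,\alpha}(w)f_{2,\alpha}(w), \tag{2.1}$$
where $f_{i,\alpha}$ uses the starting vector $L_{i,\alpha}p_i$. So it suffices to compute at most $d$ inner products $\langle f_1,f_2\rangle=\sum_wf_1(w)f_2(w)$, each to error $\epsilon/d$.

**Definition 3 (Stability).** Let $\kappa=2dn$. An automaton of dimension at most $n$ is *$\delta$-stable* if $\|p\|,\|q\|\le1$, $\|T\|\le d$, and
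$$\sum_{|w|=t}\|T_wx\|^2\le\kappa^2(1-\delta)^t\|x\|^2\quad\text{for all $x$ and all $t\ge0$.}$$

For two stable automata, Cauchy–Schwarz shows that $\langle f_1,f_2\rangle$ converges absolutely.

**Lemma 2.1.** *If $G$ has margin $\delta$, then $c\|A\|^2\le d^2$ and its automata are $\delta$-stable. Moreover $\|T\|_F^2=c\|A\|_F^2$. If $d_e=1$, then $T$ has the singular values of $\sqrt c\,A$.*

*Proof.* We have $T^TT=c\sum_\beta A_\beta A_\beta^T$, which gives the last two claims. This matrix lies entrywise between $0$ and $cAA^T$, so $\|T\|^2\le c\|A\|^2$. The lemma follows at once under (D).

Assume (U). Let $W=W(G,G)$ and $\bar W=W\tilde L$. Then $\bar W$ is symmetric and $\|\bar W\|=\rho(W)$. Take a unit vector $x$ with $x^TAx=\|A\|$, and put $x_\alpha=L_\alpha x$ and $y=\sum_\alpha x_\alpha\otimes x_\alpha$. Then $\tilde Ly=y$ and $\|y\|\le1$. By Cauchy–Schwarz,
$$\rho(W)\ge y^T\bar Wy=\sum_{\alpha,\alpha',\beta}(x_\alpha^TA_\beta x_{\alpha'})^2\ge\frac{\|A\|^2}{d_n^2d_e}.$$
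Hence $c\|A\|^2\le d^2$ and $\|T\|\le d$.

Since $0\le W\le A\otimes A$ entrywise, we also get $\|cW\|\le d^2$. For $t\ge1$ we have $W^t=\bar W^{t-1}W$, so $\|(cW)^t\|\le2d^2(1-\delta)^t$. The vectorization of $\sum_{|w|=t}T_w^TT_w$ is $((cW)^t)^T\mathrm{vec}(I)$. This sum therefore has norm at most $2d^2\sqrt n\,(1-\delta)^t\le\kappa^2(1-\delta)^t$. □

## 3 Proposed Approximation: Compressing One Graph

Fix a $\delta$-stable automaton whose matrices have at most $m$ nonzeros in total. Suppose we are given $\eta\in(0,1/4]$ and $1\le r\le n$ with
$$\sigma_{r+1}(T)\le\eta. \tag{3.1}$$
Singular values beyond the dimension are taken to be zero.

### 3.1 Implicit Splitting

We first separate the large singular values from the rest. An SVD would be too slow, because $r$ may be close to $n$. We use only sparse products and the following result.

**Fact (Nelson and Nguyễn [15, Theorem 9]).** There is a random $R\times n$ matrix $S$, with $R=r\log^{O(1)}n$, whose columns have unit norm and $\log^{O(1)}n$ nonzeros each, with the following property. For any fixed subspace of dimension at most $r$, with probability at least $1-1/(2n)$, every $x$ in it satisfies $\frac12\|x\|\le\|Sx\|\le\frac32\|x\|$.

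**Lemma 3.1 (Splitting).** *Assume (3.1). We can construct implicit matrices $C$ with $R$ rows and $U$ with $R$ columns such that, with probability at least $1-1/(2n)$, the matrix $Q=I-UC$ is symmetric and*
$$0\preceq Q\preceq I,\qquad\|TQ\|\le2\eta .$$
*The construction, and each product of $C$, $U$, $Q$ or a transpose with a vector, takes time $\Lambda m$, where $\Lambda=(d\log n/\eta)^{O(1)}$.*

*Proof.* Put $M=T^TT/d^2$, $\tau=\eta^2/d^2$ and $\xi=\sqrt{\tau/n}/16$. Then $0\preceq M\preceq I$, and at most $r$ eigenvalues of $M$ exceed $\tau$. Let $\Pi$ and $\Pi'$ be the spectral projectors of $M$ for the eigenvalues above $\tau$ and above $2\tau$, respectively.

Let $h=\lceil16\ln(1/\xi)/\tau\rceil$, and define the polynomial
$$\phi(x)=\Pr[\,\mathrm{Binomial}(h,x)\ge\tfrac32h\tau\,].$$
It has degree at most $h$, is nondecreasing on $[0,1]$, and takes values in $[0,1]$ there. Chernoff's bounds give
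$$\phi(\tau)\le e^{-h\tau/10}\le\xi,\qquad\phi(2\tau)\ge1-e^{-h\tau/16}\ge\tfrac12.$$
With $\Phi=\phi(M)$, it follows that $\|\Phi(I-\Pi)\|\le\xi$ and $\frac12\|\Pi'x\|\le\|\Phi\Pi x\|\le\|x\|$.

Draw $S$, and suppose that it embeds the range of $\Pi$ as in the Fact. Set $C=S\Phi/2$. Since $\|S\|\le\|S\|_F\le\sqrt n$, we have $\|S\Phi(I-\Pi)\|\le\sqrt\tau/16$. Therefore
$$\tfrac14\|\Pi'x\|-\tfrac{\sqrt\tau}{16}\|x\|\ \le\ 2\|Cx\|\ \le\ \big(\tfrac32+\tfrac{\sqrt\tau}{16}\big)\|x\|.$$
The right inequality gives $\|C\|\le1$. The left one gives
$$\|M^{1/2}x\|\le\|\Pi'x\|+\sqrt{2\tau}\,\|x\|\le8\|Cx\|+\big(\tfrac14+\sqrt2\big)\sqrt\tau\,\|x\|. \tag{3.2}$$

Let $s=\lceil512/\tau\rceil$ and $U=\sum_{i=0}^{s-1}(I-C^TC)^iC^T$. Then $Q=(I-C^TC)^s$, so $Q$ is symmetric and $0\preceq Q\preceq I$. Also
$$\|CQ\|^2\le\max_{0\le y\le1}y(1-y)^{2s}\le\frac1{2s}\le\frac{\tau}{1024}.$$
Applying (3.2) to $Qx$ gives $\|M^{1/2}Q\|\le(\frac12+\sqrt2)\sqrt\tau\le2\sqrt\tau$. Hence $\|TQ\|\le2\eta$.

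Each of the stated products uses $O(hs)$ products with $M$ and $O(s)$ products with $S$ or $S^T$. □

### 3.2 The Surrogate Automaton

Put $E_a=T_aQ$. Then
$$T_a=T_aUC+E_a,\qquad\sum_a\|E_ax\|^2\le(2\eta)^2\|x\|^2 .$$
Dropping the residuals $E_a$ would be a truncation in the manner of ARK. Instead we follow the residual for up to $j-1$ consecutive steps, where $j\ge1$ is a parameter called the *depth*.

Let $F=[\,p,\ T_1U,\ \dots,\ T_dU\,]$, which has $1+dR$ columns. Let $J_a$ place a vector of length $R$ in the $a$th block, so that $FJ_a=T_aU$. A state of the surrogate is a family $y=(y_u)_{|u|<j}$ of vectors of length $1+dR$, indexed by words. It represents the vector
$$Zy=\sum_{|u|<j}E_uFy_u ,$$
where $E_u$ is the product of the $E_a$ along $u$.

**Definition 4 (Surrogate).** The surrogate $(\hat p,\hat T_a,\hat q)$ of depth $j$ has transitions
$$(\hat T_ay)_\emptyset=J_aCZy,\qquad(\hat T_ay)_{au}=y_u\quad(|u|<j-1),$$
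with all other blocks zero. The block $\hat p_\emptyset$ is the first unit vector, the other blocks of $\hat p$ are zero, and $\hat q=Z^Tq$. We write $\hat f(w)=\hat q^T\hat T_w\hat p$.

**Lemma 3.2 (Size and cost).** *The surrogate has dimension $N\le d^j(1+dR)$. Computing $\hat q$, or one product $\hat T_ay$, takes time $d^{O(j)}\Lambda m$.*

*Proof.* There are fewer than $d^j$ words of length less than $j$. For each of them, applying $E_uF$ or its transpose takes $O(j+d)$ of the products in Lemma 3.1 and as many products with the $T_a$ or their transposes. The remaining work is one product with $C$ and copying. □

### 3.3 Error Bound

**Theorem 3.3 (Error of the surrogate).** *Suppose the splitting succeeds. Let $\ell\ge1$ and $\zeta=2\ell d\kappa^2(2\eta)^j$, and assume $\zeta\le\kappa$. Then $\|f-\hat f\|_t\le\zeta$ for every $t\le\ell$.*

*Proof.* Put $x(w)=Z\hat T_w\hat p$ and $z(w)=F(\hat T_w\hat p)_\emptyset$. Then $\hat f(w)=q^Tx(w)$, and
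$$x(\emptyset)=z(\emptyset)=p,\qquad z(aw)=T_a(I-Q)x(w).$$
By induction on $|w|$, block $u$ of $\hat T_w\hat p$ equals $(\hat T_v\hat p)_\emptyset$ if $w=uv$. It is zero if $u$ is not a prefix of $w$. Hence
$$x(w)=\sum_{w=uv,\ |u|<j}E_uz(v).$$

Define the discarded term by $g(uv)=E_uz(v)$ for $|u|=j$, and by $g(w)=0$ for $|w|<j$. Then
$$T_ax(w)=z(aw)+E_ax(w)=x(aw)+g(aw).$$
So the error $e(w)=T_wp-x(w)$ satisfies $e(\emptyset)=0$ and $e(aw)=T_ae(w)+g(aw)$. Unrolling gives
$$e(w)=\sum_{w=uv}T_ug(v).$$
Group the terms by $s=|v|$. The triangle inequality and stability give
$$\|e\|_t\le\kappa\sum_{s=j}^t\|g\|_s\le\kappa(2\eta)^j\sum_{s=j}^t\|z\|_{s-j}. \tag{3.3}$$

We now show by induction on $t\le\ell$ that $\|e\|_t\le\zeta$ and $\|x\|_t\le2\kappa$. We have $\|z\|_0\le1$. Also $\|z\|_s\le d\|x\|_{s-1}$ for $s\ge1$, because $\|T\|\le d$ and $\|I-Q\|\le1$. By the induction hypothesis, each of the at most $\ell$ summands on the right of (3.3) is at most $2d\kappa$. Thus $\|e\|_t\le\zeta$, and stability gives $\|x\|_t\le\kappa+\zeta\le2\kappa$.

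Finally, $\|f-\hat f\|_t\le\|q\|\,\|e\|_t\le\zeta$. □

The error is propagated by the original matrices $T_u$. This is why no bound on the norms of the $\hat T_a$, or on the conditioning of $Z$, is needed.

## 4 Proposed Approximation: Pairs of Graphs

Table 2 summarizes the results of this section.

| Case | Graphs and kernel | Margin | LARK |
|---|---|---|---|
| (a) | unweighted, unnormalized | $n^{-o(1)}$ | $m+cm^2$, at most $n^2$ |
| (b) | as in (a), with $m\ge n^{5/3}$ | $n^{-O(1)}$ | $n^2$ |
| (c) | undirected, node labels only, power-law spectra | $n^{-O(1)}$ | $m$ |
| (d) | undirected, unweighted, normalized, all degrees at least $\Delta$ | $n^{-o(1)}$ | $mn/\Delta$ |

Table 2: Running times for $\epsilon\ge n^{-O(1)}$ and $d\le n^{o(1)}$, omitting factors $n^{o(1)}$.

### 4.1 The Algorithm (LARK)

---
**Algorithm 1** LARK

**Input:** two $\delta$-stable automata, an error $\epsilon$, and $\eta,r$ satisfying (3.1) for both.
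**Output:** an approximation $\hat k$ of $\langle f_1,f_2\rangle$.

1. Let $\ell$ be the least power of two with $\ell\ge\delta^{-1}\ln(2\kappa^2/(\epsilon\delta))$.
2. Let $j$ be the least integer with $(2\eta)^j\le\epsilon/(12\ell^2d\kappa^3)$.
3. Split each automaton, and set up its surrogate of depth $j$.
4. $Y\leftarrow\hat p_1\hat p_2^T$ and $\hat k\leftarrow0$.
5. Repeat $\ell$ times: $\hat k\leftarrow\hat k+\hat q_1^TY\hat q_2$, then $Y\leftarrow\sum_a\hat T_{1,a}Y\hat T_{2,a}^T$.
---

**Theorem 4.1 (Correctness of LARK).** *With probability at least $1-1/n$, we have $|\hat k-\langle f_1,f_2\rangle|\le\epsilon$.*

*Proof.* Suppose both splittings succeed. After $t$ rounds, $Y=\sum_{|w|=t}(\hat T_{1,w}\hat p_1)(\hat T_{2,w}\hat p_2)^T$. Therefore $\hat k=\sum_{|w|<\ell}\hat f_1(w)\hat f_2(w)$.

Stability gives $\|f_i\|_t\le\kappa(1-\delta)^{t/2}$. So the words of length at least $\ell$ contribute at most $\kappa^2e^{-\delta\ell}/\delta\le\epsilon/2$ in absolute value to $\langle f_1,f_2\rangle$.

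Line 2 ensures $\zeta\le\epsilon/(6\ell\kappa)\le\kappa$. By Theorem 3.3, the error at each length $t<\ell$ is at most
$$\|f_1-\hat f_1\|_t\|f_2\|_t+\|\hat f_1\|_t\|f_2-\hat f_2\|_t\le3\kappa\zeta\le\frac{\epsilon}{2\ell}.$$
Summing over $t$ completes the proof. □

Below, $\Gamma$ denotes a factor of the form
$$\Gamma=(bd/\eta)^{O(1)}\,d^{\,O(b/\log(1/\eta))},$$
with absolute constants that may change between occurrences.

**Theorem 4.2 (Complexity of LARK).**

*(a) Algorithm 1 takes time $\Gamma mr/\delta$ and space $\Gamma(m+r^2)$.*

*(b) The same output can be computed in time $\Gamma(mr+r^6)$.*

*(c) If only the first automaton satisfies (3.1), the guarantee of Theorem 4.1 can be met in time $\Gamma mr^2/\delta$.*

*Proof.* We have $\ell=O(b/\delta)$ and $j\le1+O(b/\log(1/\eta))$. By Lemma 3.2, each surrogate has dimension at most $\Gamma r$, and a product with $\hat T_{i,a}$ costs $\Gamma m$.

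(a) For each letter $a$, apply $\hat T_{1,a}$ to the columns of $Y$, and then $\hat T_{2,a}$ to the rows of the result. One round costs $\Gamma mr$. Apart from a constant number of matrices of the size of $Y$, only the workspace for one product is stored.

(b) Form the matrices $\hat T_{i,a}$ column by column, in time $\Gamma mr$. Then form $\hat W=\sum_a\hat T_{1,a}\otimes\hat T_{2,a}$, of order at most $\Gamma r^2$. The output equals
$$(\hat q_1\otimes\hat q_2)^T\prod_{i=0}^{\log\ell-1}\big(I+\hat W^{2^i}\big)(\hat p_1\otimes\hat p_2).$$
This needs $O(b)$ squarings, each costing $\Gamma r^6$.

(c) Form the $\hat T_{1,a}$ explicitly, and use the second automaton as its own surrogate. The proof of Theorem 4.1 applies with $\hat f_2=f_2$. Now $Y$ has at most $\Gamma r$ rows and $n$ columns, so a round costs $\Gamma(r^2n+rm)$. □

For graphs, we apply the algorithm to each term of (2.1) with error $\epsilon/d$, reusing the same two splittings. This changes only the constants in $\Gamma$. Our usual choice of $\eta$ is
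$$\eta_0=2^{-2-\lceil\sqrt{b\log d}\,\rceil}.$$
Since $b\ge\log d\ge1$, both $\Gamma$ and $1/\eta_0$ are then $2^{O(\sqrt{b\log d})}$.

### 4.2 All Unweighted Graphs

**Theorem 4.3 (Almost quadratic time).** *Let $G_1$ and $G_2$ be unweighted labeled graphs, each with margin $\delta$. With probability at least $1-1/n$, their unnormalized kernel can be computed to error $\epsilon$ in time*
$$\delta^{-1}(m+cm^2)\,2^{O(\sqrt{b\log d})}\ \le\ \delta^{-1}n^2\,2^{O(\sqrt{b\log d})}.$$
*If $m\ge n^{5/3}$, time $n^2\,2^{O(\sqrt{b\log d})}$ suffices.*

*Proof.* By Lemma 2.1, $\|T\|_F^2\le cm$ for both graphs. So (3.1) holds with $\eta=\eta_0$ and $r=\min(n,\lceil cm/\eta_0^2\rceil)$. Theorem 4.2(a) gives the first bound.

Let $A$ be the adjacency matrix with $m$ nonzeros. Then $m=\mathbf 1^TA\mathbf 1\le n\|A\|$, so Lemma 2.1 gives
$$cm^2\le n^2\,c\|A\|^2\le d^2n^2.$$
This proves the second bound.

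If $m\ge n^{5/3}$, then $cm\le d^2n^{1/3}$. Thus $mr+r^6\le\Gamma n^2$, and Theorem 4.2(b) applies. □

Take $\epsilon\ge n^{-O(1)}$ and $d,1/\delta\le n^{o(1)}$. Then the time is $n^{2+o(1)}$. This improves on $\min(nm,n^\omega)$ by a polynomial factor whenever $m\ge n^{1+\Omega(1)}$, unless $\omega=2$. For bounded degree and constant $c$, it matches the iterative methods up to $n^{o(1)}$.

**Word length.** Algorithm 1 does not branch on or divide by computed values. Its vectors are produced by a composition of at most $\Gamma/\delta$ linear maps, each of norm at most $2^\Gamma$. Fixed point arithmetic with $\Gamma/\delta$ bits, for larger constants in $\Gamma$, therefore adds an error of at most $\epsilon$. So the bound $n^{2+o(1)}$ in this regime also holds for bit operations.

### 4.3 Low Rank Graphs

We now assume decaying spectra, as in [12]. Power laws have been observed for the leading eigenvalues of real networks [5].

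**Theorem 4.4 (Almost linear time).** *Let $G_1$ and $G_2$ be undirected graphs with nonnegative weights, node labels only, and margin $\delta$. The normalized kernel is included. With probability at least $1-1/n$, error $\epsilon$ is achieved in the following times.*

*(a) Suppose $\sigma_i(A)\le K\,i^{-\gamma}\sigma_1(A)$ for all $i$ in both graphs, for given constants $K,\gamma>0$. Then the time is $m\,2^{O(\sqrt{b\log d})}$, where the constant depends on $K$ and $\gamma$.*

*(b) Suppose $d=O(1)$ and $\epsilon,\delta\ge n^{-O(1)}$. Suppose $\sigma_{r+1}(A)\le\theta\,\sigma_1(A)$ in both graphs, for given $r=n^{o(1)}$ and $\theta=o(1)$. Then the time is $m^{1+o(1)}$. If only one graph has this property, the time is $m^{1+o(1)}/\delta$.*

*Proof.* By Lemma 2.1, $\sigma_i(T)=\sqrt c\,\sigma_i(A)\le d\,\sigma_i(A)/\sigma_1(A)$.

For (a), take $\eta=\eta_0$ and $r=\min(n,\lceil(Kd/\eta_0)^{1/\gamma}\rceil)$ in Theorem 4.2(b).

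For (b), take $\eta=\max(d\theta,2^{-\sqrt{\log n}})$, which is at most $1/4$ for large $n$. Then $b=O(\log n)$, $\eta\to0$ and $1/\eta=n^{o(1)}$, so $\Gamma=n^{o(1)}$. Apply Theorem 4.2(b) or (c). □

**Corollary 4.5 (Normalized kernel).** *For undirected unweighted labeled graphs with margin $\delta$ and all degrees at least $\Delta$, the normalized kernel can be computed with the same guarantee in time $\delta^{-1}(mn/\Delta)\,2^{O(\sqrt{b\log d})}$.*

*Proof.* The symmetric weight matrix has norm 1, so $c\le d^2$ by Lemma 2.1. Its squared Frobenius norm is $\sum_u\sum_{v\sim u}1/(\deg u\deg v)\le n/\Delta$. Apply Theorem 4.2(a) with $\eta=\eta_0$ and $r=\min(n,\lceil d^2n/(\Delta\eta_0^2)\rceil)$. □

## 5 Limits

The exponent 2 cannot be lowered. Take one label, uniform vectors, $c=1/(2n^2)$ and two complete graphs. Deleting one edge from one graph lowers the term $t=1$ by $(n-1)/n^5$ and raises no other term. For large $n$, error $n^{-5}$ therefore requires reading $\Omega(n^2)$ adjacency entries.

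The main restrictions in Theorem 4.3 are explained by triangle detection. The fastest method known to us for dense graphs takes matrix multiplication time [10].

**Theorem 5.1.** *Detecting a triangle in a graph with $\nu$ nodes reduces, in time $\nu^{2+o(1)}$, to $O(\log^2\nu)$ kernel evaluations on unweighted node-labeled graphs with $O(\nu)$ nodes, each with a single starting node and a single stopping node. This holds in each of the following settings.*

*(a) The kernel is unnormalized, the graphs are undirected with margin $1/2$, $d$ is any number with $2\le d\le\nu$, and $b=O(\log^2\nu/\log d)$.*

*(b) The kernel is normalized, the graphs are undirected with margin $1/2$, $d=2$, and $\epsilon=\nu^{-O(1)}$.*

*(c) The kernel is unnormalized, the graphs are directed and acyclic, $c=1/2$, $d=2$, and $\epsilon=\nu^{-O(1)}$.*

*Proof.* Let $H$ be the adjacency matrix of the input graph, with isolated nodes removed. Write its node numbers in base $d$, using $h=\lceil\log_d\nu\rceil$ digits. Their prefix tree has at most $2\nu+h+1$ nodes. Label each tree node by its last digit, and the root by 0.

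Take a left and a right copy of this tree, and a middle layer with one node of label 0 for each node of $H$. In both $G_1$ and $G_2$, join left leaf $u$ to middle node $x$ when $H_{ux}=1$. In $G_1$, join $x$ to right leaf $v$ when $H_{xv}=1$. In $G_2$, join them when $x=v$. Walks start at the left root and stop at the right root.

Write the kernel as $k(c)=\sum_t k_tc^t$, and let $t_0=2h+2$. Then $k_t=0$ for $t<t_0$. A walk of length $t_0$ between the roots always moves forward. Its label sequence determines, and is determined by, its two leaves $u$ and $v$. So in the unnormalized case
$$k_{t_0}=\sum_{u,v}(H^2)_{uv}H_{uv}=\operatorname{tr}H^3 .$$
Orienting all edges forward leaves only this term, which proves (c).

For (a) and (b), we have $0\le k_t\le\lambda^t$. Moreover $k_{t_0}=0$ if there is no triangle, and $k_{t_0}\ge\theta$ otherwise. In (a) we may take $\lambda=n^2$ and $\theta=1$. In (b) we may take $\lambda=1$ and $\theta=3^{-4h}(2\nu)^{-6}$, since internal tree nodes have degree at most 3 and all other nodes have degree at most $2\nu$.

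We recover $k_{t_0}$ by extrapolating $k(c)/c^{t_0}$ to $c=0$. Let $s=\lceil\log(8\lambda^{t_0}/\theta)\rceil$, and evaluate the kernel at
$$c_i=\frac{s+i}{44\,s\lambda},\qquad i=0,\dots,s.$$
These points lie in $[1/(44\lambda),1/(22\lambda)]$, so (D) holds with $\delta=1/2$. The Lagrange weights $\mu_i$ for the value at zero satisfy
$$\sum_i|\mu_i|\le\sum_i\frac{(2s)^s}{i!\,(s-i)!}=\frac{(4s)^s}{s!}\le11^s .$$
Extrapolation is exact on the terms of degree at most $s$. The higher terms contribute at most
$$11^s\lambda^{t_0}\sum_{t>s}22^{-t}\le2^{-s}\lambda^{t_0}\le\theta/8.$$
Errors of $\epsilon$ in the kernel values contribute at most $11^s(44\lambda)^{t_0}\epsilon$. Choose $\epsilon$ to make this $\theta/8$. Then $k_{t_0}$ is known to within $\theta/4$, which decides whether there is a triangle.

In (a), both $s$ and $\log(1/\epsilon)$ are $O(h\log\nu)=O(\log^2\nu/\log d)$. In (b), both are $O(\log\nu)$. □

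In part (a), $b\log d=O(\log^2\nu)$. So a time bound of $n^{2+o(1)}2^{o(\sqrt{b\log d})}$ at constant margin would detect triangles in time $\nu^{2+o(1)}$. The same would follow from an almost quadratic algorithm for $n^{\Omega(1)}$ labels at inverse-polynomial error.

With two labels and constant margin, this gives a threshold. Theorem 4.3 computes $o(\log^2n)$ bits of the kernel in time $n^{2+o(1)}$, while computing $C\log^2n$ bits, for a large enough constant $C$, is at least as hard as triangle detection.

Part (b) explains the degree condition in Corollary 4.5. Part (c) explains why directed graphs need the norm condition (D), since these instances have $\rho(W)=0$.

## 6 Related Work

The earlier work falls into three groups.

**Graph kernels.** Random walk kernels go back to Gärtner, Flach and Wrobel [7] and to Kashima, Tsuda and Inokuchi [13]. Vishwanathan et al. [18] introduced the matrix form of the iteration, which line 5 of Algorithm 1 applies to the surrogates. They also related these kernels to rational kernels on automata [4]. Compressing each graph separately by its dominant singular subspace, and solving a system of order $r^2$, are the ideas of Kang, Tong and Sun [12]. The estimators of [3, 9] are suited to low precision. The solver of [1] remains preferable for very sparse graphs at very small margins.

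**Matrix equations.** The iterate in line 5 is a term in the series solution of a multiterm Stein equation. Low rank approximability for such equations has been studied under low rank coefficients [2], under low rank commutators [11], and by weighing rank growth against the convergence rate [14]. The principle that removing a few large singular values speeds up an iteration also underlies the superlinear convergence of Krylov methods [19]. The squaring in Theorem 4.2(b) is Smith's doubling [17]. To our knowledge, the bounded-depth surrogate and the resulting almost quadratic bound are new.

**Low rank approximation.** Lemma 3.1 combines known tools: randomized range finding [8], sparse subspace embeddings [15], and polynomial filters that project without computing singular vectors [6]. What matters here is that its cost per vector does not grow with $r$.

## 7 Conclusions

The low rank idea of [12] can be made accurate, and for unweighted graphs the low rank assumption can be dropped.

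1. **Algorithm.** With $n^{o(1)}$ labels and margin at least $n^{-o(1)}$, LARK computes the unnormalized kernel of unweighted graphs to inverse-polynomial error in time $n^{2+o(1)}$.
2. **Low rank graphs.** Under the spectral conditions of Theorem 4.4, the time is almost linear in the number of edges.
3. **Limits.** The exponent 2 is optimal, and the overhead is tight in the exponent unless triangle detection takes almost quadratic time.

Two questions remain open. We do not know whether the factor $1/\delta$ can be removed for $n^{1+\Omega(1)}\le m<n^{5/3}$. We also have not shown that the term $cm^2$ is necessary for sparse graphs.

## References

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. In *SODA*, 2019.

[2] P. Benner and T. Breiten. Low rank methods for a class of generalized Lyapunov equations and related issues. *Numerische Mathematik*, 124, 2013.

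[3] K. Choromanski, I. Reid, A. Sehanobish, and A. Dubey. Optimal time complexity algorithms for computing general random walk graph kernels on sparse graphs. arXiv:2410.10368, 2024.

[4] C. Cortes, P. Haffner, and M. Mohri. Rational kernels: theory and algorithms. *Journal of Machine Learning Research*, 5, 2004.

[5] M. Faloutsos, P. Faloutsos, and C. Faloutsos. On power-law relationships of the Internet topology. In *SIGCOMM*, 1999.

[6] R. Frostig, C. Musco, C. Musco, and A. Sidford. Principal component projection without principal component analysis. In *ICML*, 2016.

[7] T. Gärtner, P. Flach, and S. Wrobel. On graph kernels: hardness results and efficient alternatives. In *COLT*, 2003.

[8] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

[9] A. Iamaletdinov, E. Sabitov, and K. Sorokin. Monte Carlo random walk kernel. arXiv:2610.40956, 2026.

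[10] A. Itai and M. Rodeh. Finding a minimum circuit in a graph. *SIAM Journal on Computing*, 7, 1978.

[11] E. Jarlebring, G. Mele, D. Palitta, and E. Ringh. Krylov methods for low-rank commuting generalized Sylvester equations. arXiv:1704.02167, 2017.

[12] U Kang, H. Tong, and J. Sun. Fast random walk graph kernel. In *SDM*, 2012.

[13] H. Kashima, K. Tsuda, and A. Inokuchi. Marginalized kernels between labeled graphs. In *ICML*, 2003.

[14] D. Kressner and A. Uschmajew. On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems. *Linear Algebra and its Applications*, 493, 2016.

[15] J. Nelson and H. L. Nguyễn. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. arXiv:1211.1002, 2012.

[16] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[17] R. A. Smith. Matrix equation $XA+BX=C$. *SIAM Journal on Applied Mathematics*, 16, 1968.

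[18] S. V. N. Vishwanathan, N. N. Schraudolph, R. Kondor, and K. M. Borgwardt. Graph kernels. *Journal of Machine Learning Research*, 11, 2010.

[19] R. Winther. Some superlinear convergence results for the conjugate gradient method. *SIAM Journal on Numerical Analysis*, 17, 1980.
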